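# A Locality Threshold for Natural-Gradient Surrogates and Parent Hamiltonians of Random States

Claude

*Autonomous unpublished manuscript*

## Abstract

Locality-aware surrogates for quantum natural gradient replace each propagated generator of a circuit by an operator of Pauli weight at most $k$. We determine how large $k$ must be once the circuit has scrambled its input. Let $n$ be large, and let the output be supported on a Haar-random subspace of $n$ qubits of dimension $r=2^s$, with $s\le(1-\delta)n$ for a fixed $\delta>0$. Let $k_\star$ be the least $k$ at which the number of non-identity Pauli strings of weight at most $k$ reaches $2r(2^n-r)$. For pure states, $k_\star\approx0.189n$. We prove two statements that hold with high probability and fail below $k_\star$. First, at weight $k_\star+1$ every generator has an exact replacement with bounded coefficient norm, so the resulting metric has no bias. Ordinary Pauli truncation needs weight about $3n/4$ after a Haar-random unitary. Second, at weight $k_\star+O_\delta(1)$ the subspace is exactly the ground space of a Hamiltonian of norm one and constant gap. A typical pure state is therefore determined among all states, pure or mixed, by its marginals on about $0.189n$ qubits. This answers a question of Linden and Wootters for qubits, in the high-probability sense, and shows that the accepted lower bound of $n/2$ fails for large $n$. Both positive statements extend to random circuits of polynomial size. The results are structural and do not give an efficient optimizer.

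## 1 Introduction

A variational quantum algorithm moves a state by adjusting the parameters of a circuit. Quantum natural gradient (QNG) [20] measures each step by its effect on the state, using the quantum Fisher information matrix (QFIM). For pure states, this matrix is four times the real covariance matrix of the gate generators after they have been propagated to the circuit output.

Naved, Xie, Szpankowski and Grama [15] build a surrogate on this identity. They delete all Pauli terms of weight above $k$ from each propagated generator and estimate the remaining covariances from classical shadows. The method works well on their local ansätze. They leave open how large $k$ must be for deep or densely connected circuits.

This question contains a more basic one. A generator matters only through its action on the current state, and many operators have the same action. Truncation chooses its approximation without looking at the state. What weight is needed if the approximation is chosen optimally? A related question concerns the state itself: at what weight do observables single it out, so that it is the unique minimizer of a weight-$k$ cost function?

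Counting parameters gives a lower bound $k_\star$ for both questions. We show that this bound is attained up to an additive constant. Our setting is a Haar-random support of dimension $r=2^s$, with $s\le(1-\delta)n$ and $n$ large.

- **Exact generators (Theorem 5.1).** With high probability, every Hermitian operator agrees on the support with an operator of weight $k_\star+1$ and bounded coefficient norm. Exact agreement already holds when the number of available strings exceeds the parameter count by a factor $1+O(1/n)$.
- **Gapped parent Hamiltonians (Theorem 5.2).** With high probability, the support is the ground space of a Hamiltonian of weight $k_\star+O_\delta(1)$, norm $1$ and gap at least $1/25$. Every state on that support is then determined by its marginals of this size (Corollary 5.3).
- **Random circuits (Theorem 5.4).** Both conclusions hold, with weaker constants, for local random circuits with a sufficiently large polynomial number of gates.

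The contrast with truncation is large. Take a pure input and a circuit ending in a Haar-random unitary, and set $k=k_\star+1$. The truncated metric then has entries of expected size $O(2^{-n})$, while the optimal weight-$k$ metric equals the QFIM. In the other direction, at weight $o(n)$ even the optimal generators retain an exponentially small fraction of the metric (Proposition 4.3).

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 defines the optimal surrogate and compares it with truncation. Section 5 states the threshold theorems, and Section 6 discusses their limits. The appendices contain the full proofs.

## 2 Related Work

Weight truncation has average-case guarantees for expectation values [2], and state-adapted variants have recently been proposed [16]. Fitting a local generator by least squares is the idea behind variational counterdiabatic driving [19] and quantum imaginary-time evolution [14]. Saturation of the QFIM rank is studied in [12]. The averaging argument in Proposition 4.3(b) is of the kind used in [1].

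Linden and Wootters [13] showed that the marginal size needed to determine a generic $n$-qubit pure state among all states lies between about $0.189n$ and $2n/3$. They asked for the exact fraction. Jones and Linden [11] improved the upper bound to $\lceil n/2\rceil+1$. They also argued that $\lfloor n/2\rfloor$ does not suffice, and $n/2$ has since been quoted as the threshold [21]. That lower-bound argument compares the number of unknowns with the number of equations in a real quadratic system. Over the reals, a surplus of unknowns does not force a second solution, and Corollary 5.3 shows that the conclusion is false for many qubits. Their upper bound is unaffected.

Quantum compressed sensing recovers any fixed rank-$r$ state in dimension $d$ from $O(rd\log^2d)$ randomly chosen Pauli expectations [9]. In our setting the support is random and the observables are fixed, and the $O(rd)$ strings of lowest weight suffice. Our Hamiltonian is a least-squares dual certificate, as in matrix completion [7].

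Our Gaussian estimates split multiplication by a Gaussian variable into creation and annihilation parts. This device appears in free probability [10] and is developed for matrix concentration by Bandeira et al. [4]. The factor $(1-\sqrt y)^2$ that we obtain is the Bai–Yin edge [3]. Pfander and Rauhut [17] bound the conditioning of shifts of a single random vector when their number is below the dimension by a logarithmic factor. Reaching the dimension itself requires separate control of a family of outlying directions created by low-weight operators. We also use the Maurey–Pisier inequality [18], a decoupling argument modeled on the one for Gaussian chaos [8], and the design property of random circuits [5].

## 3 Background and Setup

### 3.1 Circuit model and covariance metric

Let $d=2^n$ and $\rho=U(\theta)\rho_{\rm in}U(\theta)^\dagger$. Each trainable gate is $e^{i\theta_jG_j}$ for a non-identity Pauli string $G_j$. Conjugating $G_j$ by the later gates gives the propagated generator $\widetilde G_j$. Then $\partial_j\rho=i[\widetilde G_j,\rho]$, and we set
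$$F_{jl}=4\,\Re\,\mathrm{Cov}_\rho(\widetilde G_j,\widetilde G_l).$$
For pure $\rho$ this is the QFIM. For mixed $\rho$ we call it the covariance metric.

Let $S_k$ be the set of non-identity Pauli strings of weight at most $k$, and let $\mathcal H_k$ be its real span. The map $T_k$ deletes Pauli terms of weight above $k$. The truncated metric $F^{(k)}$ of [15] uses $T_k\widetilde G_j$ in place of $\widetilde G_j$. We apply no mask. Throughout, $\|\cdot\|$ denotes the operator norm of a matrix.

### 3.2 The parameter count

Let $\Pi$ be a projector of rank $r=2^s$. Such projectors form a manifold of real dimension $2r(d-r)$. Define
$$m=m_k=|S_k|=\sum_{j=1}^k3^j\binom nj,\qquad y=\frac{2rd}{m},\qquad k_\star=\min\{k:m_k\ge2r(d-r)\}.$$
If $s/n\to R<1$, then $k_\star/n\to\alpha_R$, where $\alpha_R\in(0,3/4)$ solves
$$h_2(\alpha)+\alpha\log_23=1+R$$
and $h_2$ is the binary entropy. Thus $\alpha_0\approx0.1893$, and $\alpha_R\to3/4$ as $R\to1$.

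## 4 State-Adapted Surrogate

### 4.1 Surrogate metric

**Definition 4.1 (Projected metric).** Let $A_j$ minimize $\mathrm{var}_\rho(\widetilde G_j-A)$ over $A\in\mathcal H_k$. Set $F^{[k]}_{jl}=4\,\Re\,\mathrm{Cov}_\rho(A_j,A_l)$.

**Proposition 4.2 (Monotonicity).** *We have $0\preceq F^{[k]}\preceq F^{[k+1]}\preceq F$. If $\rho$ is supported in the range of $\Pi$ and each $\widetilde G_j\Pi$ lies in $\mathcal H_k\Pi$, then $F^{[k]}=F$ and $\partial_j\rho=i[A_j,\rho]$.*

*Proof.* The form $\Re\,\mathrm{Cov}_\rho$ is a semi-inner product, and $A_j$ is an orthogonal projection onto a subspace that grows with $k$. This gives the inequalities. Under the hypothesis the minimum variance is zero, so $\widetilde G_j-A_j$ acts as a real scalar on the support of $\rho$. ∎

### 4.2 Comparison with truncation

**Proposition 4.3 (Scrambled generators).** *Suppose the circuit ends with a Haar-random unitary, which leaves $F$ unchanged.*

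*(a) For every input state,*
$$\mathbb E\,\mathrm{tr}\,\rho(T_k\widetilde G_j)^2=\frac m{d^2-1},\qquad \mathbb E\,\mathrm{tr}\,\rho(\widetilde G_j-T_k\widetilde G_j)^2=1-\frac m{d^2-1}.$$
*In particular, $\mathbb EF^{(k)}_{jj}\le4m/(d^2-1)$.*

*(b) For a pure input, $\mathbb EF^{[k]}\preceq\frac m{2d-2}F$.*

*Proof.* (a) Write $\widetilde G_j=UGU^\dagger$ and $\rho=U\rho'U^\dagger$, where $U$ is Haar and $G$ is a traceless involution. Averaging over the unitaries that commute with $G$ gives
$$\mathbb E[\rho\mid\widetilde G_j]=\big(I+\mathrm{tr}(\rho'G)\widetilde G_j\big)/d.$$
Let $X$ be either $T_k\widetilde G_j$ or its residual. Since $\widetilde G_j$ and $-\widetilde G_j$ have the same law, $\mathbb E\,\mathrm{tr}(X^2\widetilde G_j)=0$. Hence $\mathbb E\,\mathrm{tr}\rho X^2=\mathbb E\,\mathrm{tr}X^2/d$. By Clifford invariance, each non-identity Pauli coefficient of $\widetilde G_j$ has mean square $1/(d^2-1)$.

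(b) Condition on the output $\psi$, and let $\widetilde G$ be a real combination of the generators. The vector $(\widetilde G-\langle\widetilde G\rangle)\psi$ is uniform on a sphere in $\psi^\perp$, which has real dimension $2d-2$. Definition 4.1 projects it onto a subspace of dimension at most $m$ that depends only on $\psi$. ∎

Since $(m+1)/d^2=\Pr[\mathrm{Bin}(n,3/4)\le k]$, truncation becomes accurate at $k=3n/4+O(\sqrt n)$, whatever the input rank.

## 5 Threshold Guarantees

Throughout this section, $\delta>0$ is fixed, $r=2^s$ with $0\le s\le(1-\delta)n$, and $n\ge n_0(\delta)$.

### 5.1 Exact low-weight generators

**Theorem 5.1 (Generator threshold).** *Let $\Pi$ be a Haar-random projector of rank $r$.*

*(a) Suppose $y\le1-1/n$, which holds for all $k\ge k_\star+1$. With probability at least $1-2^{-n^4}$, every Hermitian $G$ admits $A=\sum_{P\in S_k}c_PP\in\mathcal H_k$ with*
$$A\Pi=G\Pi,\qquad\sum_Pc_P^2\le\frac{25\,\|G\|^2}{(1-\sqrt y)^2}.$$
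*Without the coefficient bound, this holds almost surely. In either case $F^{[k]}=F$ for every circuit whose output is supported in the range of $\Pi$.*

*(b) If $k<k_\star$, then for every state $\rho$ of rank $r$ there is a Pauli string $G$ with $\mathrm{var}_\rho(G-A)>0$ for all $A\in\mathcal H_k$.*

*Proof outline.* Represent the subspace by a Gaussian matrix $g$. We bound the frame operator of the vectors $Pg$ from below by testing it on polynomial vector fields. Low-weight operators reduce the creation part of this quadratic form. A Bessel inequality shows that they reduce the annihilation part as well, so the threshold does not move. Appendices A–C give the proof.

### 5.2 Parent Hamiltonians and marginals

**Theorem 5.2 (Parent-Hamiltonian threshold).** *There is an absolute constant $K_0$ such that the following holds for a Haar-random projector $\Pi$ of rank $r$.*

*(a) Suppose $m\ge K_0rd$, which holds for $k\ge k_\star+O_\delta(1)$. With probability at least $1-2^{-n^4}$, there is $H\in\mathcal H_k$ with*
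$$H\Pi=-\Pi,\qquad\|H(I-\Pi)\|\le0.96.$$

*(b) If $k<k_\star$, then almost surely the range of $\Pi$ is not the ground space of any $H\in\mathcal H_k$.*

*Proof outline.* Up to a small error, a rescaled truncation of $\Pi$ has the right spectrum, but its top eigenspace is slightly displaced. We correct it using Theorem 5.1. The correction depends on the same randomness as the truncation. We control it through an inequality that bounds its Jacobian by a constant plus a small multiple of itself. Appendix D gives the proof.

**Corollary 5.3 (Determination by marginals).** *If $m\ge K_0rd$, then with probability at least $1-2^{1-n^4}$ every state supported in the range of $\Pi$ is determined among all states by its $k$-qubit marginals. For a Haar-random pure state, the least such $k$ therefore lies between $k_\star$ and $k_\star+O(1)$ with that probability. Moreover, almost every pure state is the unique ground state of a Hamiltonian of weight at most $2k_\star+4<0.38n$.*

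The proof is in Appendix D.4.

### 5.3 Random circuits

In each step of a local random circuit, a Haar-random two-qubit gate acts on a uniformly chosen adjacent pair of a line.

**Theorem 5.4 (Polynomial-size circuits).** *Let $U$ be a local random circuit with at least $n^{41}$ gates. Let $\Pi=U\Pi_{\rm in}U^\dagger$ for a fixed projector $\Pi_{\rm in}$ of rank $r$. With probability at least $1-2^{-n}$, both of the following hold.*

*(a) For $k\ge k_\star+1$, every Hermitian $G$ admits $A\in\mathcal H_k$ with $A\Pi=G\Pi$ and $\sum_Pc_P^2\le C_\delta\|G\|^2$.*

*(b) For $m\ge K_0rd$, there is $H\in\mathcal H_k$ with $H\Pi=-\Pi$ and $\|H(I-\Pi)\|\le0.98$.*

The proof is in Appendix E. The exponent $41$ is not optimized.

## 6 Discussion

For a random support, one parameter count governs both the motion of the state and its identification as a ground state. The required weight rises from $0.189n$ for pure states toward $3n/4$ as $s/n\to1$. Truncation pays the larger price at every rank, because it is the least-squares rule for the maximally mixed state.

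These results do not make QNG efficient on scrambled circuits. The threshold is linear in $n$, and the operators we construct have exponentially many coefficients. Our lower bounds concern approximations to the generators, and they do not exclude preconditioners obtained in other ways. The quantitative bounds concern random states, and we do not claim them along a training trajectory.

The best value of $K_0$ and the threshold at small depth remain open. So does the probability-one threshold for pure states, which we place between $0.189n$ and $0.38n$. If a pure state has maximally mixed $k$-qubit marginals, then every nearby pure state shares its marginals with a mixed state. Lowering the probability-one threshold to $0.189n$ would therefore show that such states cannot beat the quantum Gilbert–Varshamov bound [6].

## A Real Structure and Pauli Estimates

### A.1 Conventions

Put $D=2rd$ and $S=S_k$. In Appendices A and B we assume
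$$D\le m\le KD\quad\text{for a fixed }K.\tag{1}$$
By the entropy estimate for binomial sums, both $k$ and $k_\star$ then lie in $[0.18n,(3/4-\delta')n]$ for some $\delta'=\delta'(\delta)>0$.

The numbers $n_j=3^j\binom nj$ satisfy $n_{j+1}/n_j=3(n-j)/(j+1)$, which decreases in $j$. In the range above this gives
$$1+c_\delta\le\frac{3(n-k)}{k+1}\le\frac{m_{k+1}}{m_k}\le1+\frac{3(n-k)}{k+1}\le16.\tag{2}$$

We write $\mathrm{negl}$ for a quantity of absolute value at most $e^{-c\sqrt n}$ for large $n$, where $c>0$ may depend on $\delta$ and $K$. This notation absorbs polynomial factors and square roots. The symbol $\mathrm{avg}$ denotes the uniform average over $P\in S$.

### A.2 An orthogonal basis

Regard $V=\mathbb C^d\otimes\mathbb C^r$ as $\mathbb R^D$, with inner product $\langle x,z\rangle=\Re\,x^\dagger z$ and norm $|x|$. Transposes and traces in the appendices refer to this real structure. We also view elements of $V$ as $d\times r$ matrices.

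Pauli strings $P,Q$ act on the first factor, and $s$-qubit Pauli strings $E$ act on the second. Let $J$ be multiplication by $i$. Let $\Theta$ be complex conjugation followed by $Y^{\otimes n}$. Then $\Theta P=(-1)^{\mathrm{wt}P}P\Theta$.

Consider the $D^2$ operators
$$W=J^\mu E\,\Theta^\nu Q,\qquad\mu,\nu\in\{0,1\}.$$
Up to sign, they are the tensor products of the real matrices $I,X,Z,XZ$ on $n+s+1$ factors $\mathbb R^2$. So each $W$ is orthogonal and is either symmetric or antisymmetric. Any two commute or anticommute, and $\mathrm{tr}(W^\top W')=D\delta_{WW'}$.

Write $PQ=\chi(P,Q)QP$, and let $\chi_S$ be this sign matrix restricted to $S\times S$. Define
$$w_W=\mathrm{avg}\ \chi(P,Q)(-1)^{\nu\,\mathrm{wt}P},\qquad\text{so that}\qquad\mathrm{avg}\,PWP=w_WW.$$
Put $\tilde w_W=w_W$ for symmetric $W$ and $\tilde w_W=-w_W$ otherwise. Expanding a real matrix $Z$ in this basis gives
$$\mathrm{avg}\,\mathrm{tr}(PZPZ^\top)=\sum_Ww_W\frac{\mathrm{tr}(W^\top Z)^2}D,\qquad\mathrm{avg}\,\mathrm{tr}(PZPZ)=\sum_W\tilde w_W\frac{\mathrm{tr}(W^\top Z)^2}D.\tag{3}$$
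Let $L$ be the set of $W$ with $\mathrm{wt}\,Q\le\sqrt n$. Let $L_0\subset L$ consist of the $r^2$ operators $JE$.

**Lemma A.1 (Pauli estimates).**

*(a) $|w_W|\le0.95$ unless $Q=I$ and $\nu=0$.*

*(b) $w_W=\mathrm{negl}$ uniformly over $W\notin L$.*

*(c) $w_P\ge0$ for $P\in S\cap L$.*

*(d) $\|\chi_S\|/D$ and $|L|/D$ are $\mathrm{negl}$.*

*Proof.* Fix $j\le k$. For $Q$ of weight $t$, let $\omega_t$ be the average of $\chi(P,Q)$ over strings $P$ of weight $j$. If the two supports share $u$ qubits, the conditional average is $(-1/3)^u$. By symmetry we may fix the support of $P$ and choose that of $Q$ at random. Maclaurin's inequality then gives
$$|\omega_t|\le\mathbb E\,3^{-u}\le\Big(1-\frac{2j}{3n}\Big)^t.$$
Weights below $0.15n$ make up an exponentially small fraction of $S$. Hence $|w_W|\le0.9^t+\mathrm{negl}$, which proves (b), and (a) for $t\ge1$.

If $Q=I$ and $\nu=1$, then $w_W=\sum_{j=1}^k(-1)^jn_j/m$. The $n_j$ increase in this range, so $|w_W|\le n_k/(n_k+n_{k-1})\le0.95$.

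For (c), put $\lambda=1-4j/(3n)\ge\delta'$. Multiplying $Q$ by a uniformly random string of weight one gives
$$\lambda\omega_t=\Big(1-\frac tn\Big)\omega_{t+1}+\frac{2t}{3n}\omega_t+\frac t{3n}\omega_{t-1},\qquad\omega_0=1,\quad\omega_1=\lambda.$$
Suppose $\omega_t\ge\lambda\omega_{t-1}/2>0$ and $t\le\sqrt n$. Then
$$\Big(1-\frac tn\Big)\omega_{t+1}\ge\Big(\lambda-\frac{2t}{3n}\Big(1+\frac1\lambda\Big)\Big)\omega_t\ge\frac\lambda2\,\omega_t.$$
By induction $\omega_t>0$ for $t\le\sqrt n$. Averaging over $j$ proves (c).

For (d), we have $|L|\le4r^2(3n+1)^{\sqrt n}$ and $r/d\le2^{-\delta n}$. The full sign matrix is a Hadamard matrix of norm $d$. If $k>n/5$, then $m\ge2^{1.03n}$, so $\|\chi_S\|\le d=\mathrm{negl}\cdot m$.

If $k\le n/5$, multiply the full sign matrix on both sides by $\mathrm{diag}(5^{-\mathrm{wt}P/2})$. The result is the $n$th tensor power of a $4\times4$ matrix with eigenvalues $0.4$, $0.4$ and $0.4\pm\sqrt{0.96}$. Thus $\|\chi_S\|\le5^k\,1.38^n\le1.91^n=\mathrm{negl}\cdot m$. In both cases (1) completes the proof. ∎

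## B Gaussian Estimates

### B.1 The random operators

For $x,z\in V$, define
$$\Phi(x,z)=\mathrm{avg}\,\langle x,Pz\rangle P,\qquad\Psi(x,z)=\mathrm{avg}\,(Px)(Pz)^\top.$$
Then $\Phi(x,z)=\Phi(z,x)\in\mathcal H_k$ and $\Phi(x,z)u=\Psi(u,x)z$.

Let $Y_x:\mathbb R^L\to V$ have columns $Wx/\sqrt D$. For $b\in\mathbb R^L$, set
$$\Sigma_b(x,z)=Y_x\,\mathrm{diag}(b)\,Y_z^\top.$$
Write $\Sigma_0$ when $b$ is the indicator of $L_0$. A repeated argument is written once, so $\Phi(g)=\Phi(g,g)$. Let $g$ be standard Gaussian in $V$, and put
$$\Gamma(g)=\Psi(g)+\Sigma_0(g).$$

Let $h=n^{12}$. Let $\mathcal P$ be the space of $V$-valued polynomials in $g$ of degree at most $h$. For scalar or vector polynomials, write $\|f\|^2=\mathbb E|f|^2$.

The adjoint of $\partial_i$ is $\partial_i^*=g_i-\partial_i$, and $[\partial_i,\partial_j^*]=\delta_{ij}$. The Hermite expansion gives $\sum_i\|\partial_if\|^2\le h\|f\|^2$ in degree at most $h$. With $\nabla f$ denoting the Jacobian, define
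$$a_Wf=\mathrm{tr}(W^\top\nabla f),\qquad a_W^+f=\sum_i\partial_i^*(W^\top f)_i.$$
The commutation relation yields
$$\langle Wg,f\rangle=a_Wf+a_W^+f,\qquad\|a_W^+f\|^2=\|f\|^2+\mathbb E\,\mathrm{tr}\big[(W^\top\nabla f)^2\big]\le(1+h)\|f\|^2.\tag{4}$$

### B.2 Quadratic forms

**Lemma B.1 (Bessel inequality).** *For $f\in\mathcal P$, we have $\sum_{W\in S\cup L}\|a_Wf\|^2\le(1+\mathrm{negl})D\|f\|^2$.*

*Proof.* Put $u_W=a_Wf$ and $f'=\sum_{W\in S\cup L}W(\partial_j^*u_W)_j$. Then $\sum\|u_W\|^2=\mathbb E\langle f,f'\rangle$. The commutation relation gives
$$\|f'\|^2=D\sum_W\|u_W\|^2+\sum_{W,W'}\mathbb E\langle W\nabla u_{W'},W'\nabla u_W\rangle.$$
For $P,P'\in S$, the last inner product equals $\chi(P,P')\langle P'\nabla u_{P'},P\nabla u_P\rangle$. Every other term is at most $|\nabla u_W||\nabla u_{W'}|$. The double sum is therefore at most
$$\big(\|\chi_S\|+2\sqrt{m|L|}+|L|\big)\,h\sum_W\|u_W\|^2=\mathrm{negl}\cdot D\sum_W\|u_W\|^2.$$
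Cauchy–Schwarz finishes the proof. ∎

**Lemma B.2 (Form bounds).** *For $f\in\mathcal P$ with $\|f\|=1$:*

*(a) $(1-\sqrt y)^2/20-\mathrm{negl}\le\mathbb E\langle f,\Gamma(g)f\rangle\le6.9$.*

*(b) $|\mathbb E\langle f,(\Psi(g)-I-\Sigma_{\tilde w}(g))f\rangle|\le4\sqrt y$.*

*(c) $|\mathbb E\langle f,(\Phi(g)-2\Sigma_w(g))f\rangle|\le3\sqrt y$.*

*Proof.* Put $t_W=\|a_Wf\|^2/D$. The sum of all $t_W$ is $\mathbb E\|\nabla f\|_F^2\le h$. By Lemma B.1, the sum over $S\cup L$ is at most $1+\mathrm{negl}$.

By (4), $\sum_L\|a_W^+f\|^2/D=\mathrm{negl}$. So whenever all $|b_W|\le1$,
$$\mathbb E\langle f,\Sigma_b(g)f\rangle=\sum_Lb_Wt_W+\mathrm{negl}.\tag{5}$$
Let $t_S$, $t_0$ and $t_1$ be the sums of $t_W$ over $S$, $L_0$ and $L\setminus(S\cup L_0)$. Equations (3), (4) and Lemma A.1(b) give
$$\gamma:=\mathrm{avg}\,\|a_P^+f\|^2=1+\sum_L\tilde w_Wt_W+\mathrm{negl},\qquad\mathrm{avg}\,\|a_Pf\|^2=y\,t_S.\tag{6}$$
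Also $\mathbb E\langle f,\Psi(g)f\rangle=\mathrm{avg}\,\|a_P^+f+a_Pf\|^2$. Since $\gamma\le2+\mathrm{negl}$, this differs from $\gamma$ by at most $2\sqrt{2y}+y+\mathrm{negl}$. Together with (5), this proves (b) and the upper bound in (a).

*Lower bound in (a).* Lemma A.1(a,c) gives $\gamma\ge1-t_0-0.95t_1-\mathrm{negl}$. Here we use that the operators $W=E$ have $\tilde w_W=1$. Since $t_S+t_0+t_1\le1+\mathrm{negl}$, we obtain both
$$\gamma\ge t_S-\mathrm{negl}\qquad\text{and}\qquad\gamma\ge(1-t_0)/20-\mathrm{negl}.$$
By (6), the triangle inequality and the first bound,
$$\big(\mathbb E\langle f,\Psi(g)f\rangle\big)^{1/2}\ge\sqrt\gamma-\sqrt{y\,t_S}\ge(1-\sqrt y)\sqrt\gamma-\mathrm{negl}.$$
The second bound and (5) then give
$$\mathbb E\langle f,\Gamma(g)f\rangle\ge\frac{(1-\sqrt y)^2}{20}(1-t_0)+t_0-\mathrm{negl}\ge\frac{(1-\sqrt y)^2}{20}-\mathrm{negl}.$$

*Part (c).* Let $\Delta_P=\sum_{ij}P_{ij}\partial_i\partial_j$. Since $\mathrm{tr}P=0$, two Gaussian integrations by parts give
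$$\mathbb E\langle f,\Phi(g)f\rangle=\mathrm{avg}\,\mathbb E\,\Delta_P\langle f,Pf\rangle=2\,\mathrm{avg}\,\mathbb E\,\mathrm{tr}(P\nabla fP\nabla f^\top)+2\,\mathbb E\langle\mathrm{avg}\,\Delta_P^*Pf,f\rangle.$$
By (3), (5) and Lemma A.1(b), the first term is $2\mathbb E\langle f,\Sigma_w(g)f\rangle+\mathrm{negl}$. For the second term, use
$$\Delta_P\Delta_{P'}^*=2\,\mathrm{tr}(PP')+4\sum_{i,l}(PP')_{il}\,\partial_l^*\partial_i+\Delta_{P'}^*\Delta_P.$$
With $Z=\nabla f$, this gives
$$\Big\|\sum_P\Delta_P^*Pf\Big\|^2=2Dm+\sum_{P,P'}\chi(P,P')\,\mathbb E\Big[4\langle PZP,P'ZP'\rangle_F+\langle P\Delta_Pf,P'\Delta_{P'}f\rangle\Big].$$
The matrices $P/\sqrt D$ are orthonormal, so $\sum_P\|\Delta_Pf\|^2\le D\sum_{ij}\|\partial_i\partial_jf\|^2\le Dh^2$. The double sum is thus at most $\|\chi_S\|(4mh+Dh^2)$. Therefore $\|\mathrm{avg}\,\Delta_P^*Pf\|^2\le2y+\mathrm{negl}$, which proves (c). ∎

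### B.3 From forms to operator norms

For a random matrix $Z$, write $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$.

**Lemma B.3.** *Let $R(g)$ be a symmetric matrix with polynomial entries of degree at most two. Suppose $|\mathbb E\langle f,Rf\rangle|\le b\|f\|^2$ on $\mathcal P$. Then $\|R\|_p\le2b$ for $1\le p\le n^{11}$, and $\Pr[\|R\|>(1+n^{-3})b]\le2^{-n^7}$.*

*Proof.* Multiplication by $R$, compressed to $\mathcal P$, is a symmetric operator of norm at most $b$. Let $q=n^{11}$. For a constant unit vector $x$, the polynomials $R^jx$ with $j\le q$ all lie in $\mathcal P$, so $\|R^qx\|\le b^q$. Summing over a basis gives $\mathbb E\,\mathrm{tr}R^{2q}\le Db^{2q}$. Both claims follow, the second by Markov's inequality. ∎

Suppose $y\le1-1/n$. Apply the lemma to $\Gamma$ minus the midpoint of the interval in Lemma B.2(a). Since $(1-\sqrt y)^2\ge1/(4n^2)$, we obtain
$$\Pr\Big[\frac{(1-\sqrt y)^2}{21}\,I\preceq\Gamma(g)\preceq7I\Big]\ge1-2^{-n^7}.\tag{7}$$

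## C Proof of Theorem 5.1

The column space of $g$ is Haar-random, so we take $\Pi$ to be its projector. Let $\mathcal N=\mathrm{span}\{Wg:W\in L_0\}$.

For every Hermitian $G$ on the $n$ qubits, $G\otimes E$ is Hermitian, and hence $Gg\perp\mathcal N$. It follows that $\Psi(g)$ vanishes on $\mathcal N$. Also $\Sigma_0(g)$ vanishes on $\mathcal N^\perp$. So $\Gamma(g)$ preserves both spaces and equals $\Psi(g)$ on $\mathcal N^\perp$.

If $\Gamma=\Gamma(g)$ is invertible, put
$$A=\Phi(\Gamma^{-1}Gg,\ g).\tag{8}$$
Then $Ag=\Psi(g)\Gamma^{-1}Gg=Gg$, so $A\Pi=G\Pi$. Its coefficients satisfy
$$\sum_Pc_P^2=\frac1m\langle Gg,\Gamma^{-1}Gg\rangle.$$
The vector $c$ lies in the range of the adjoint of $c\mapsto\sum c_PPg$. Thus $A$ is the solution of least coefficient norm, and it depends on $g$ only through $\Pi$.

Suppose first that $1/64\le y\le1-1/n$. We have $|g|^2\le1.1D$ except with probability $e^{-\Omega(D)}$. Together with (7), this gives
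$$\sum_Pc_P^2\le\frac{25\,y\,\|G\|^2}{(1-\sqrt y)^2}.$$
If $y<1/64$, then (2) provides a smaller weight with $y\in[1/64,1/4]$. At that weight the bound is at most $25\|G\|^2$.

At the weight used, the polynomial $\det\Gamma(g)$ is not identically zero, which gives the almost-sure claim. By (2), $k\ge k_\star+1$ implies $y\le1-c_\delta'$ for some $c_\delta'>0$. Proposition 4.2 gives $F^{[k]}=F$. This proves (a).

For (b), let $\Pi$ project onto the support of $\rho$. Zero variance means that $G\Pi\in(\mathcal H_k+\mathbb RI)\Pi$, a space of dimension at most $m+1\le2r(d-r)$. As $G$ ranges over Pauli strings, the operators $G\Pi$ span a real space of the larger dimension $2rd-r^2$. ∎

## D Proof of Theorem 5.2 and Corollary 5.3

For Theorem 5.2(a) we may take the least $k$ with $m\ge K_0rd$, so that (1) holds by (2). Put $\varepsilon=\sqrt y\le\sqrt{2/K_0}$. Below, $C$ denotes absolute constants that do not depend on $K_0$. We choose $K_0$ large first and then $n$ large.

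### D.1 Tools

Let $\xi,\xi'$ be independent copies of $g$. Let $N$ be a seminorm and $p\ge1$. For a locally Lipschitz map $\mathcal F$ of polynomial growth into a finite-dimensional space, the Maurey–Pisier inequality [18] states that
$$\mathbb E\,N(\mathcal F(g)-\mathbb E\mathcal F)^p\le(\pi/2)^p\,\mathbb E\,N(\nabla\mathcal F(g)\xi)^p.\tag{9}$$
For a fixed matrix $Z$ we also have
$$\mathbb E\,N(Z\xi)^p\le\|Z\|^p\,\mathbb E\,N(\xi)^p.\tag{10}$$
Indeed, if $\|Z\|=1$, then $Z\xi+(I-ZZ^\top)^{1/2}\xi'$ is standard Gaussian, and Jensen's inequality applies.

Let $\mathfrak G$ be the group generated by $J$ and all the strings $Q$ and $E$. Call $u:V\to V$ *equivariant* if $u(Wg)=Wu(g)$ for all $W\in\mathfrak G$. If $u$ and $u'$ are equivariant, then $\mathbb Eu=0$ and $\mathbb E[uu'^\top]$ commutes with $\mathfrak G$. This matrix is therefore a complex scalar. Comparing nuclear norms gives
$$\|\mathbb E[uu'^\top]\|\le\mathbb E|u||u'|/D.\tag{11}$$

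**Lemma D.1 (Near-orthogonality).** *If $u$ is Lipschitz and equivariant, and $2\le p\le n^8$, then*
$$\Big\|Y_u^\top Y_u-\frac{\mathbb E|u|^2}DI\Big\|_{p/2}\le\mathrm{negl}\cdot\|\nabla u\|_p\,\|Y_u\|_p.$$

*Proof.* Let $\mathcal O=\{\Theta^\nu Q:\mathrm{wt}\,Q\le\sqrt n\}$, a set of size $2^{o(n)}$. Its elements preserve the Gaussian law and the singular values of $d\times r$ matrices. Form the complex block row
$$\widehat Y_x=(2d)^{-1/2}\,[\,Ox\,]_{O\in\mathcal O}.$$
A real combination $\sum c_{\mu,E}J^\mu E$ is right multiplication by an $r\times r$ matrix of Frobenius norm $\sqrt r\,|c|$. Hence, after a fixed isometric change of its domain, $Y_x$ is left multiplication by $\widehat Y_x$.

Fix $z\in V$. Each block $(O\xi)^\dagger(O'z)$ is an $r\times r$ complex Gaussian matrix times a fixed matrix of norm at most $\sqrt{2d}\,\|Y_z\|$. The Gaussian factor has $L^p$ operator norm at most $C(\sqrt r+\sqrt p)$. Summing over blocks,
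$$\|Y_\xi^\top Y_z\|_p\le C|\mathcal O|^2\,\frac{\sqrt r+\sqrt p}{\sqrt d}\,\|Y_z\|=\mathrm{negl}\cdot\|Y_z\|.$$

Since $\mathbb E[uu^\top]$ is a real scalar, $\mathbb E\,Y_u^\top Y_u=(\mathbb E|u|^2/D)I$. The derivative of $Y_u^\top Y_u$ along $\xi$ is $Y_{\nabla u\,\xi}^\top Y_u$ plus its transpose. Apply (9), then (10) conditionally on $g$, then the last display, and finally Cauchy–Schwarz. ∎

For $u=g$, the lemma gives $\|Y_g\|_p^2\le1+\mathrm{negl}\cdot\|Y_g\|_p$. Hence
$$\|Y_g^\top Y_g-I\|_{n^7}=\mathrm{negl}.\tag{12}$$

Next remove the low-weight terms from $\Phi$ and $\Psi$:
$$\Phi^\circ(x,z)=\Phi(x,z)-\Sigma_w(x,z)-\Sigma_w(z,x),\qquad\Psi^\circ(x,z)=\Psi(x,z)-\Sigma_{\tilde w}(z,x).$$

**Lemma D.2 (Remainders).** *For $p\le n^{11}$, each of $\|\Phi^\circ(g)\|_p$, $\|\Phi^\circ(\xi,g)\|_p$ and $\|\Psi^\circ(\xi,g)\|_p$ is at most $C\varepsilon$.*

*Proof.* The first bound follows from Lemmas B.2(c) and B.3. The second follows by polarization, since $(\xi\pm g)/\sqrt2$ are standard Gaussians.

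For the third, apply Lemmas B.2(b) and B.3 at rank $2r$ to the vector $(\xi,g)\in V\oplus V$. This replaces $y$ by $2y$. The basis becomes $W\otimes\sigma$ with $\sigma\in\{I,X,Z,XZ\}$, and $\tilde w$ changes sign for $\sigma=XZ$. In the upper right block of the low-weight term, the contributions of $I$ and $Z$ cancel. Those of $X$ and $XZ$ each equal $\Sigma_{\tilde w}(g,\xi)/2$. So the upper right block of the matrix in Lemma B.2(b) is $\Psi^\circ(\xi,g)$. ∎

### D.2 The good set

Fix $p=n^5$. Let $\mathcal G$ be the set of $g$ satisfying
$$\tfrac1{100}I\preceq\Gamma(g)\preceq7I,\qquad\|Y_g^\top Y_g-I\|\le\varepsilon,\qquad\|\Phi^\circ(g)\|\le C\varepsilon,$$
$$\big(\mathbb E_\xi\|B(\xi,g)\|^p\big)^{1/p}\le C\varepsilon\quad\text{for }B\in\{\Phi^\circ,\Psi^\circ\}.\tag{13}$$
This set is compact and $\mathfrak G$-invariant, and $|g|\le2\sqrt D$ on it. By (7), (12), Lemma D.2 and Markov's inequality at order $n^7$, we have $\Pr[g\notin\mathcal G]\le5\cdot2^{-n^7}$.

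The number $w_W$ depends only on $O=\Theta^\nu Q$. So $\Sigma_w(g)$ is left multiplication by $\widehat Y_g\,\mathrm{diag}(w_O)\,\widehat Y_g^\dagger$. On $\mathcal G$, the matrix $\widehat Y_g$ is an isometry up to error $\varepsilon$. The block $O=I$ contributes $gg^\dagger/(2d)$, which is within $\varepsilon$ of $\Pi$. All other blocks have $|w_O|\le0.95$. Put $e=\Phi(g)g-2g$. Then on $\mathcal G$,
$$\|\Phi(g)-2\Pi\|\le1.9+C\varepsilon,\qquad|e|\le C\varepsilon\sqrt D.\tag{14}$$

All our bilinear maps satisfy $\|B(x,z)\|\le3|x||z|$. So the bounds in (13), the bound on $e$, and $\|\Phi(g)\|\le C$ persist, with adjusted constants, within distance $D^{-2}$ of $\mathcal G$. Define
$$\varphi=\big(1-D^2\,\mathrm{dist}(g,\mathcal G)\big)_+,\qquad v=\varphi\,\Gamma(g)^{-1}e,$$
with $v=0$ where $\varphi=0$. The map $v$ is Lipschitz, compactly supported and equivariant, and $|v|\le C\varepsilon\sqrt D$. Since $e\perp\mathcal N$, also $v\perp\mathcal N$.

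For $g\in\mathcal G$, set
$$H'=\Phi(g)-\Phi(v,g)\in\mathcal H_k.$$
Then $H'g=\Phi(g)g-\Psi(g)v=2g$, so $H'\Pi=2\Pi$. Since $\Gamma(g)(g-v)=2g$, the operator $H'$ is the solution (8) for $G=2I$. It remains to show that $\Phi(v,g)$ is small.

### D.3 Bounding the correction

Let $\Lambda=\|\nabla v\|_p$ and $\Upsilon=\|Y_v\|_p$. Both are finite.

*Low-weight part.* Lemma D.1 gives $\Upsilon^2\le C\varepsilon^2+\mathrm{negl}\cdot\Lambda\Upsilon$. Hence
$$\Upsilon\le C\varepsilon+\mathrm{negl}\cdot\Lambda.\tag{15}$$

*Remainder.* Let $B\in\{\Phi^\circ,\Psi^\circ\}$. By (11), $\mathbb E[vg^\top]$ is a complex scalar $\zeta$ with $|\zeta|\le C\varepsilon$. Thus $\mathbb E\Phi(v,g)=0$ and $\mathbb E\Psi(v,g)=\zeta$. Each low-weight term has mean of norm at most $|\zeta||L|/D$. Therefore $\|\mathbb EB(v,g)\|\le C\varepsilon$. By (9),
$$\|B(v,g)-\mathbb EB(v,g)\|_p\le\frac\pi2\Big(\|B(\nabla v\,\xi,g)\|_p+\|B(v,\xi)\|_p\Big).$$
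For the first term, condition on $g$ and use (10) and (13). This bounds it by $C\varepsilon\Lambda$. For the second term, condition on $\xi$ and apply (9) to the mean-zero map $v$. Then apply (10) and Lemma D.2:
$$\|B(v,\xi)\|_p\le\frac\pi2\|B(\nabla v\,\xi',\xi)\|_p\le\frac\pi2\,\Lambda\,\|B(\xi',\xi)\|_p\le C\varepsilon\Lambda.$$
Each low-weight term has norm at most $\|Y_v\|\|Y_g\|$, and $\|Y_g\|\le2$ wherever $v\ne0$. Adding these terms back and using (15),
$$\|\Phi(v,g)\|_p+\|\Psi(v,g)\|_p+\|\Sigma_0(v,g)\|_p\le C\varepsilon(1+\Lambda).\tag{16}$$

*Closing the bound.* Differentiate $\Gamma v=\varphi e$. We have $\nabla e=\Phi(g)+2\Psi(g)-2I$. Since $v\perp\mathcal N$ and the elements of $L_0$ are antisymmetric, we obtain
$$\nabla v=\Gamma^{-1}\Big[\varphi\nabla e+e\,\nabla\varphi^\top-\Phi(v,g)-\Psi(g,v)+\Sigma_0(g,v)\Big]$$
almost everywhere on $\{\varphi>0\}$. Elsewhere $\nabla v=0$ almost everywhere.

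On $\{\varphi>0\}$, both $\|\Gamma^{-1}\|$ and $\|\nabla e\|$ are at most $C$. The term $e\nabla\varphi^\top$ has norm at most $CD^{5/2}$ and vanishes almost everywhere on $\mathcal G$. Its $L^p$ norm is therefore at most $CD^{5/2}2^{-n^2}=\mathrm{negl}$. The other three terms are controlled by (16), up to transposition. Hence
$$\Lambda\le C+C\varepsilon(1+\Lambda).$$

Choose $K_0$ so large that $C\varepsilon\le1/2$. Then $\Lambda\le C$, and (16) gives $\|\Phi(v,g)\|_p\le C\varepsilon$. By Markov's inequality and (14),
$$\|H'-2\Pi\|\le1.9+C\varepsilon\le1.92$$
outside an event of probability $5\cdot2^{-n^7}+2^{-n^5}$, after enlarging $K_0$ if necessary. The operator $H=-H'/2$ proves Theorem 5.2(a). By (2), the condition $m\ge K_0rd$ is met within $O_\delta(1)$ steps of $k_\star$.

For (b), consider the operators in $\mathcal H_k$ whose lowest $r$ eigenvalues are separated from the rest. They form an open subset of $\mathbb R^m$, on which the corresponding spectral projector is smooth. If $m<2r(d-r)$, the image of this map has Haar measure zero. ∎

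### D.4 Proof of Corollary 5.3

Assume the events of Theorems 5.1(a) and 5.2(a). Let $\rho$ be supported in the range of $\Pi$, and let $\sigma$ have the same $k$-qubit marginals. The two states give the same expectation to every element of $\mathcal H_k$. In particular $\sigma$ has energy $-1$ under $H$, so it is also supported in the range of $\Pi$. On that range every Hermitian operator agrees with an element of $\mathcal H_k$. Hence $\sigma=\rho$.

For $r=1$ and $k<k_\star$, the marginals define a real-analytic map from a manifold of dimension $2d-2$ to $\mathbb R^m$, with $m<2d-2$. Its rank is locally constant almost everywhere. So almost every pure state lies on a fiber of positive dimension. This is the count of [13].

For the last claim, take $r=1$ and $k=k_\star+1$. By Theorem 5.1, for almost every $\psi$ the vectors $A\psi$ fill $\mathbb C^d$ as $A$ ranges over complex operators of weight at most $k$. Let $N_1,N_2,\dots$ be a basis of the operators of weight at most $k+1$ that annihilate $\psi$. Put $H=\sum_iN_i^\dagger N_i$. Then $H\succeq0$, $H\psi=0$, and $H$ has weight at most $2k+2$.

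Suppose $H\phi=0$. Then $A\psi\mapsto A\phi$, for $A$ of weight at most $k+1$, is a well-defined linear map on $\mathbb C^d$. Since weight $k$ already fills the space, this map commutes with every single-qubit Pauli operator. It is therefore a scalar, and $\phi\in\mathbb C\psi$. ∎

## E Proof of Theorem 5.4

Brandão, Harrow and Horodecki [5] show that one step of a local random circuit satisfies
$$\big\|\mathbb E\,U^{\otimes t}\otimes\bar U^{\otimes t}-\mathbb E_{\rm Haar}\,U^{\otimes t}\otimes\bar U^{\otimes t}\big\|\le1-\frac1{Cnt^{11}},$$
and that this bound multiplies over steps. Take $t=n^3$. After $n^{41}$ steps, every monomial of equal degree at most $t$ in $U$ and $\bar U$ has expectation within $2^{-n^6}$ of its Haar value.

*Transfer step.* Let $R(U)$ be a symmetric $D\times D$ matrix. Suppose its entries are polynomials in $U,\bar U$ of degree $O(n)$, with absolute coefficient sum $2^{O(n^2)}$. Suppose also that its spectrum is unchanged by a global phase of $U$. Let $0<b<b'$ be constants, and assume $\Pr_{\rm Haar}[\|R\|>b]\le2^{1-n^4}$.

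For $q=O(n)$, the polynomial $\mathrm{tr}R^{2q}$ is a combination of balanced monomials. Its degree is $O(n^2)$ and its coefficient sum is $2^{O(n^3)}$. So its expectation over the circuit is at most
$$Db^{2q}+2^{O(n^3)}\big(2^{-n^4}+2^{-n^6}\big).$$
Take $q$ to be a large multiple of $n$. Markov's inequality gives $\Pr_{\rm circuit}[\|R\|>b']\le2^{-2n}$.

*Generators.* Let $k$ be either $k_\star+1$ or the least weight with $m\ge K_0rd$. Put $g_0=\sqrt{2d}\,UV_{\rm in}$, where $V_{\rm in}$ is an isometry onto the range of $\Pi_{\rm in}$.

For Haar $U$, we may take $g_0$ to be $\sqrt{2d}$ times the polar factor of $g$. By (12), the singular values of $g$ are $(1+o(1))\sqrt{2d}$ except with probability $2^{-n^7}$. In that case the forms $c\mapsto|\sum c_PPg|^2$ and $c\mapsto|\sum c_PPg_0|^2$ agree up to a factor $1+o(1)$. So $\Psi(g_0)$ and $\Psi(g)$ have the same rank, and their nonzero eigenvalues agree up to that factor. Moreover, $\Sigma_0(g_0)$ is an orthogonal projector of rank $r^2$ whose range lies in the kernel of $\Psi(g_0)$.

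By (7), the spectrum of $\Gamma(g_0)$ thus lies in $[\lambda,8]$ for a constant $\lambda=\lambda(\delta)>0$, except with Haar probability $2^{1-n^7}$. Apply the transfer step to $R=I-\Gamma(g_0)/9$. For the circuit, it gives
$$\|I-\Gamma(g_0)/9\|\le1-\lambda/18\tag{17}$$
except with probability $2^{-2n}$. Then $\Gamma(g_0)\succeq(\lambda/2)I$, and formula (8) proves (a).

*Parent Hamiltonian.* Now take the least weight with $m\ge K_0rd$. The solution (8) depends only on $\Pi$, so $H'=2\Phi(\Gamma(g_0)^{-1}g_0,g_0)$. Define $H'_\ell$ by replacing the inverse with
$$\frac19\sum_{j<\ell}\big(I-\Gamma(g_0)/9\big)^j.$$
For $\ell$ a large multiple of $n$, condition (17) implies $\|H'_\ell-H'\|\le2^{-n}$.

The matrix $R=H'_\ell-2\Pi$ meets the polynomial conditions of the transfer step. By Appendix D, $\|R\|\le1.93$ except with Haar probability $2^{1-n^4}$. So for the circuit, $\|R\|\le1.95$ except with probability $2^{-2n}$. Together with (17), this gives $H'\Pi=2\Pi$ and $\|H'-2\Pi\|\le1.96$. The operator $H=-H'/2$ proves (b).

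The three failure probabilities sum to less than $2^{-n}$. Larger weights are covered because $\mathcal H_k$ grows with $k$. ∎
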